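# Commit or Adapt: Tight Regret Bounds for Batch Jobs in a Price-Capped Spot Market

Claude

*Autonomous unpublished manuscript*

## Abstract

Menache, Shamir and Jain learn how to rent spot and on-demand instances by assigning each batch job to one of $n$ policies. For $J$ jobs of size at most $z$, of which at most $d$ overlap, their total regret is $O(z\sqrt{dJ\ln n})$. We determine how far this bound can be improved in a slotted version of their model. Jobs have a common parallelism bound and slack at most $s$, and must meet their due dates. The spot price is at most $1+\Delta\le 2$ times the on-demand price, and one of the policies always bids this cap. Let $s\ge2$, $n\ge3$, $J\ge d\log_2 n$, $\bar s=\min\{s,z\}$ and $\theta=\bar s+\Delta z$.

If each job must follow one of the given policies, the optimal worst-case regret is $\Theta(\min\{\theta J,\sqrt{z\theta\,dJ\ln n}\})$. Over all online schedulers, it is $\Theta(\sqrt{(\bar s^2+\Delta z)\,dJ\ln n})$. Both lower bounds use bursty arrivals and only the fixed-bid policies of the original paper. The second upper bound comes from a variant of multiplicative weights that pays for the drift of its weights over a job's lifetime rather than for every change. We also show that the original variable-bid family, if its weight parameter is not discretized, forces linear regret with only three price levels.

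## 1 Introduction

This paper studies the limits of online learning for executing batch jobs in the cloud. A customer may rent *on-demand* instances at a fixed price, or bid for *spot* instances whose price fluctuates. A low bid avoids expensive hours, but every lost hour uses up some of the job's *slack*, the time it can stay idle and still finish by its due date.

Menache, Shamir and Jain [11] treat this tradeoff as a learning problem. Their algorithm draws one of $n$ policies for each arriving job, and reweights the policies when the job's outcome is known. If jobs need at most $z$ hours of work, its total cost exceeds that of the best policy by $O(z\sqrt{dJ\ln n})$, where $J$ counts the jobs and $d$ measures their overlap.

For arbitrary delayed payoffs this rate is optimal [10, 13]. That fact does not settle the cloud problem, for two reasons. First, the costs of all policies come from one price path, so they are far from arbitrary. Second, a customer need not keep a job on one policy, and can revise its allocation every hour.

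In this paper we account for both effects. We assume that no job is dropped and that the spot price exceeds the on-demand price by a fraction of at most $\Delta\le1$. We also assume that the policy set includes a bid at this cap. The trace experiment of [11] fits the last two assumptions with $\Delta=1$: its on-demand price is 0.34, its highest spot price is 0.68, and its highest bid is 0.7.

Let the slack be at most $s\ge2$, and write $\bar s=\min\{s,z\}$. Over long horizons the regret has the form $\sqrt{V\,dJ\ln n}$, up to absolute constants, with $V$ as follows.

| Setting | $V$ |
|---|---|
| Upper bound of [11] | $z^2$ |
| One policy per job (tight) | $z\bar s+\Delta z^2$ |
| Any online scheduler (tight) | $\bar s^2+\Delta z$ |

When slack is comparable to size, no online algorithm improves on the order of the bound in [11], even if spot prices never exceed the on-demand price. When $\Delta$ is a positive constant, no algorithm that picks one policy per job improves on it, even with two hours of slack. When $s\le\sqrt z$, however, revising allocations reduces that bound by a factor of order at least $\sqrt z$.

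The last bound needs a new algorithm. The usual way to combine policies that have a state is to charge for each switch between them [3, 6]. Here a switch costs $O(s)$ per job, and this accounting leads to $V=s^2+s\Delta z$. We remove the extra factor $s$ by using the fact that a job can spend its slack only once, so small oscillations of the weights do not add up.

## 2 Background and System Model

We follow [11], with three simplifications. Prices are constant within a slot, all jobs have the same parallelism bound, and job values are high enough that no job is dropped. Maximizing utility is then the same as minimizing cost.

**Prices.** Time is divided into slots $t=1,2,\ldots$. A unit of work is one slot at full parallelism, and costs 1 on demand. Its spot price $p_t\in[0,1+\Delta]$, where $0\le\Delta\le1$, is announced after the allocations for slot $t$ have been chosen.

**Jobs.** Job $j$ has an integer size $1\le z_j\le z$ and an integer slack $0\le s_j\le s$, both revealed on arrival. Its *window* $I_j$ consists of the $z_j+s_j$ slots that start at its arrival. There are at most $J$ jobs, and each slot lies in at most $d$ windows. This overlap is at most one more than the delay parameter of [11]. We write
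$$\bar s=\min\{s,z\},\qquad \theta=\bar s+\Delta z .$$

**Allocations.** In each slot, a job divides one unit of mass between on-demand instances and finitely many bids. As in [11], we ignore rounding. Mass placed on a bid $b\ge p_t$ does work at price $p_t$, and mass placed on a lower bid is idle. Requesting nothing is represented by the bid $-1$.

Let $c_{j,t}$ be the cost and $W_{j,t}$ the idle mass of job $j$ in slot $t$. The job meets its due date if $\sum_{t\in I_j}W_{j,t}\le s_j$. Any surplus work is paid for and discarded.

**Policies.** A policy is a deterministic rule that chooses a job's allocation from the job's data and past prices. We are given a set $\Pi$ of at most $n$ policies. Each does exactly $z_j$ units of work within $I_j$ on every price path, so that
$$\sum_{t\in I_j}W_{j,t}(\pi)=s_j\qquad\text{for all }\pi\in\Pi. \tag{1}$$
Let $C_j(\pi)$ be the cost of job $j$ under $\pi$.

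All rate-centric policies of [11] satisfy (1). Our lower bounds use those with on-demand rate zero. The *fixed-bid* policy $\mathrm{FB}(b)$ bids $b$ until the job finishes or has lost $s_j$ slots, and does any remaining work on demand. The *variable-bid* policy $\mathrm{VB}(\gamma)$, with safety parameter zero, does the same with the bid
$$\sum_{i=0}^{t-2}\gamma^i p_{t-1-i}\Big/\sum_{i=0}^{t-2}\gamma^i$$
in slot $t$. We assume that $\Pi$ contains $\pi_0=\mathrm{FB}(1+\Delta)$, which is never outbid.

**Regret.** A *scheduler* is any online algorithm, possibly randomized, that meets all due dates. It knows $\Pi,J,d,z,s,\Delta$ and sees all past prices, so it can simulate every policy. A *selector* is a scheduler that picks a policy from $\Pi$ when a job arrives and follows it for that job, as in [11].

The regret on a fixed sequence of jobs and prices is the expected total cost minus $\min_{\pi\in\Pi}\sum_jC_j(\pi)$.

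## 3 The Online Scheduling Algorithm

We describe the algorithm, derive its two main properties, and then state the upper bounds for both selectors and schedulers.

**Algorithm Overview.** Algorithm 1 keeps a *weight* $y(\pi)$ and an *anchor* $a(\pi)$ for each policy. In every slot it mixes the allocations of the simulated policies in proportion to their weights, raising bids where a due date requires it. Weights are updated multiplicatively. An anchor stays fixed until its weight moves too far from it, and then both are reset to their geometric mean.

The loss of policy $\pi$ in slot $t$ charges idle mass at price 2:
$$\ell_t(\pi)=\frac1{2d}\sum_{j:\,t\in I_j}\Big(c_{j,t}(\pi)+2W_{j,t}(\pi)-\min\{p_t,1\}\Big). \tag{2}$$
Since $c_{j,t}+2W_{j,t}$ is an average of the numbers $1$, $p_t$ and $2$, we have $\ell_t(\pi)\in[0,1]$. Put $L(\pi)=\sum_t\ell_t(\pi)$.

---

**ALGORITHM 1: Anchored Mixing**

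**Input:** policies $\Pi$, slack bound $s\ge1$, step size $0<\eta\le 2/(9s)$.

Set $\rho=3s\eta/2$, and $y(\pi)=a(\pi)=1$ for all $\pi$. In each slot $t$:

1. Let $w_t=y/\|y\|_1$.
2. For each unfinished job, mix the policies' allocations with weights $w_t$. Let $x$ be the job's unused slack. Keep the lowest $x$ units of bid mass unchanged (all of it, if there is less), raise the other bids to $1+\Delta$, and submit the result.
3. Observe $p_t$, and let $r_t(\pi)=\langle w_t,\ell_t\rangle-\ell_t(\pi)$.
4. For each $\pi$, multiply $y(\pi)$ by $1+\eta r_t(\pi)$.
5. For each $\pi$ with $|\sqrt{y(\pi)}-\sqrt{a(\pi)}|>\rho\sqrt{a(\pi)}$, replace both $y(\pi)$ and $a(\pi)$ by $\sqrt{y(\pi)a(\pi)}$.

---

**Derivation of the Algorithm.** Define the *drift* of the weights over a window $I$ as
$$D(I)=1-\sum_\pi\min_{t\in I}w_t(\pi).$$
The drift depends on the range of each weight, and not on how often the weight changes. It bounds the cost of mixing policies whose jobs have made different amounts of progress.

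**Lemma 1.** *Algorithm 1 meets every due date. For every $\pi\in\Pi$, its total cost exceeds $\sum_jC_j(\pi)$ by at most*
$$2d\sum_t r_t(\pi)+2s\sum_jD(I_j).$$

*Proof.* Fix a job $j$. Let $\hat c_t$ and $\hat W_t$ be the cost and idle mass of the mixture before any bids are raised, and let $\hat W=\sum_{t\in I_j}\hat W_t$. We may suppose that Step 2 continues through the whole window, since this can only increase the cost.

The losing bids are the lowest ones, so the actual idle mass in slot $t$ is $\min\{x,\hat W_t\}$. The total idle mass is therefore $\min\{s_j,\hat W\}$, and the job finishes on time. Raising bids buys $(\hat W-s_j)_+$ extra units, each at a price of at most 2. The job thus costs at most
$$\sum_t\hat c_t+2(\hat W-s_j)_+=\sum_t(\hat c_t+2\hat W_t)-2s_j+2(s_j-\hat W)_+ .$$
By (1),
$$\hat W\ge\sum_{\pi'}\Big(\min_{t\in I_j}w_t(\pi')\Big)\sum_{t\in I_j}W_{j,t}(\pi')=s_j\big(1-D(I_j)\big).$$
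Also by (1), $C_j(\pi)=\sum_t\big(c_{j,t}(\pi)+2W_{j,t}(\pi)\big)-2s_j$. Subtract, sum over the jobs, and use (2). ∎

It remains to control loss and drift together. A reset preserves the product $y(\pi)a(\pi)$ but lowers the sum $y(\pi)+a(\pi)$. This decrease improves the loss bound by enough to pay for the movement of the anchor.

**Lemma 2.** *For every $\pi\in\Pi$,*
$$\sum_t r_t(\pi)+\frac sd\sum_jD(I_j)\le\frac{4\ln n}{\eta}+4\eta L(\pi)+\frac{6s^2\eta J}{d}.$$

*Proof.* Let $y_t,a_t$ be the vectors at the start of slot $t$, let $\tilde y_t$ be the weights after Step 4, and let $T$ be the last slot. Put $Z_t=\|y_t\|_1+\|a_t\|_1$. Since $\langle w_t,r_t\rangle=0$, Step 4 preserves $\|y\|_1$. Hence
$$Z_t-Z_{t+1}=\sum_{\pi'\text{ reset in slot }t}\Big(\sqrt{\tilde y_t(\pi')}-\sqrt{a_t(\pi')}\Big)^2. \tag{3}$$
Let $\delta_t=(Z_t-Z_{t+1})/Z_t\ge0$.

*Loss.* Step 5 preserves the product $y(\pi)a(\pi)$. Also $Z_{T+1}\le2n\exp(-\sum_t\delta_t)$. Therefore
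$$\sum_t\ln(1+\eta r_t(\pi))=\ln\big(y_{T+1}(\pi)a_{T+1}(\pi)\big)\le2\ln\frac{Z_{T+1}}2\le2\ln n-2\sum_t\delta_t .$$
We use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $r_t(\pi)^2\le|r_t(\pi)|\le r_t(\pi)+2\ell_t(\pi)$. This gives
$$\eta(1-\eta)\sum_tr_t(\pi)\le2\ln n+2\eta^2L(\pi)-2\sum_t\delta_t .$$
As $1/2\le1-\eta\le1$,
$$\sum_tr_t(\pi)\le\frac{4\ln n}\eta+4\eta L(\pi)-\frac2\eta\sum_t\delta_t. \tag{4}$$

*Drift.* Let $u_t=a_t/\|a_t\|_1$. Step 5 ensures that $(1-\rho)^2a_t\le y_t\le(1+\rho)^2a_t$ in every coordinate. Since $\rho\le1/3$, it follows that
$$Z_t\le3\|a_t\|_1,\qquad w_t\ge\Big(\frac{1-\rho}{1+\rho}\Big)^2u_t\ge(1-4\rho)u_t .$$
A reset moves an anchor by $\sqrt a\,|\sqrt{\tilde y}-\sqrt a|$, which is at most $(\sqrt{\tilde y}-\sqrt a)^2/\rho$ by the test in Step 5. By (3),
$$\tfrac12\|u_{t+1}-u_t\|_1\le\frac{\|a_{t+1}-a_t\|_1}{\|a_t\|_1}\le\frac{\delta_tZ_t}{\rho\|a_t\|_1}\le\frac{3\delta_t}\rho .$$
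The left side equals the total decrease of the coordinates of $u$ in slot $t$. Thus $\sum_{\pi'}\min_{t\in I}u_t(\pi')$ lies between $1-\frac3\rho\sum_{t\in I}\delta_t$ and 1, and so $D(I)\le4\rho+\frac3\rho\sum_{t\in I}\delta_t$. Each slot lies in at most $d$ windows, so
$$\frac sd\sum_jD(I_j)\le\frac{4s\rho J}d+\frac{3s}\rho\sum_t\delta_t=\frac{6s^2\eta J}d+\frac2\eta\sum_t\delta_t .$$
Adding (4) proves the lemma. ∎

**Theoretical Guarantees.** Part (a) below combines standard tools with one observation about $\pi_0$. Part (b) uses the two lemmas.

**Theorem 1.** *In the model of Section 2, let $s\ge1$, $n\ge2$ and $J\ge d\log_2n$.*

*(a) Some selector has regret at most $\min\{\theta J,\sqrt{8z\theta\,dJ\ln n}\}$.*

*(b) Some scheduler has regret at most $41\sqrt{(\bar s^2+\Delta z)\,dJ\ln n}$. For $s\le z$, Algorithm 1 achieves this bound deterministically.*

*Proof.* (a) Let $O_j$ be the sum of the $z_j$ smallest values of $\min\{p_t,1\}$ in $I_j$. Then $O_j\le C_j(\pi)\le2z$ for every $\pi$. Policy $\pi_0$ uses the first $z_j$ slots. At most $\min\{s_j,z_j\}$ of them are not among the slots defining $O_j$, and in each slot $p_t\le\min\{p_t,1\}+\Delta$. Hence
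$$C_j(\pi_0)-O_j\le\theta. \tag{5}$$
Always selecting $\pi_0$ thus gives regret at most $\theta J$. This is the smaller term of the minimum when $\theta J\le8zd\ln n$.

Otherwise, set $\epsilon=\sqrt{2zd\ln n/(\theta J)}<1/2$. For losses in $[0,1]$, the Hedge algorithm with multiplier $1-\epsilon$ has expected loss at most $(1+\epsilon)\Lambda+(\ln n)/\epsilon$, where $\Lambda$ is the total loss of any fixed expert [5]. As in [9, 13], keep $d$ copies of Hedge, and give each arriving job to a copy whose previous window has ended. Use the losses $(C_j(\pi)-O_j)/(2z)$. By (5), the best policy has total loss at most $\theta J/(2z)$. Summing over the copies bounds the regret by
$$\epsilon\theta J+\frac{2zd\ln n}\epsilon=\sqrt{8z\theta\,dJ\ln n}.$$

(b) If $s>z$, then $\theta\le2z=2\bar s$ and part (a) suffices. Let $s\le z$ and $V=s^2+\Delta z$. By (1) and (2), $2dL(\pi)$ and $\sum_jC_j(\pi)$ differ by a quantity that does not depend on $\pi$. The best policy $\pi^*$ therefore satisfies
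$$2dL(\pi^*)\le2dL(\pi_0)\le J(\Delta z+2s).$$
Lemmas 1 and 2 bound the regret by
$$\frac{8d\ln n}\eta+\eta J(4\Delta z+8s+12s^2)\le\frac{8d\ln n}\eta+20\eta VJ .$$
Take $\eta=\frac29\sqrt{d\ln n/(VJ)}$, which is at most $2/(9s)$. The bound becomes $(36+\frac{40}9)\sqrt{VdJ\ln n}$. ∎

**Remark.** If no policy splits its allocation, the scheduler need not split either. At a job's first slot $A$, draw $\pi_A$ from $w_A$. In slot $t$, draw $\pi_t$ from $w_t$ by a maximal coupling with $\pi_A$, and use its allocation in place of the mixture. In Lemma 1 we then have
$$(s_j-\hat W)_+\le\sum_t\mathbf 1[\pi_t\ne\pi_A]\,W_{j,t}(\pi_A).$$
The right side has expectation at most $s_jD(I_j)$, so the same regret bound holds in expectation.

## 4 Lower Bounds

In this section we show that both parts of Theorem 1 are tight, and then turn to the variable-bid family. All jobs have size $z$ and slack $s\ge2$. We write $m=\min\{s-1,z\}$, so that $m\ge\bar s/2$.

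### 4.1 Fixed-Bid Policies

**Setup:** Fix an open interval of bids, and let $q$ be a point in it. A *test at $q$* is a random price sequence for one window with two properties.

- All fixed bids in the interval below $q$ incur the same cost $C^-$, and all those above $q$ incur the same cost $C^+$.
- The two costs have the same mean $\mu$.

The test is *fair* for a class of algorithms if every algorithm in the class pays at least $\mu$ in expectation for a job with this window. A selector chooses before any price in the window is announced, so for selectors it is enough that $\mathbb E\,C(\pi_0)\ge\mu$.

Put $Y=C^+-C^-$. The test has *parameters $(V,B)$* if $\mathbb EY^2\ge V$ and $\mathbb EY^4\le B^2\,\mathbb EY^2$.

The next lemma combines the block argument of [13] with the binary search argument of [1].

**Lemma 3.** *Let $n\ge3$, $J\ge d\log_2n$ and $k=\lfloor\log_2(n-1)\rfloor$. Suppose every point of the interval has a test with parameters $(V,B)$ that is fair for a given class. Let $\Pi$ consist of $\pi_0$ and $2^k$ equally spaced fixed bids in the interval. Then every algorithm in the class has, on some input, regret at least*
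$$\tfrac18\min\big\{\sqrt{VdJk},\ VJ/B\big\}.$$

*Proof.* A *burst* consists of $d$ jobs that arrive together. We use $k$ phases, each of $N=\lfloor J/(dk)\rfloor\ge J/(2dk)$ bursts, with disjoint windows.

Initially all $2^k$ bids are candidates. In each phase, choose $q$ strictly between the lower and upper halves of the candidates, and run an independent test at $q$ for each burst. Then keep the half whose total cost in the phase is smaller. This input does not depend on the algorithm's actions.

Condition on the earlier phases, and let $S$ be the sum of the $N$ copies of $Y$ in the current phase. The algorithm pays at least $dN\mu$ in expectation. The bid that survives all phases pays $dN\mu-\frac d2\mathbb E|S|$ in expectation.

Let $\sigma^2=\mathbb EY^2$. Then $\mathbb ES^2=N\sigma^2$ and $\mathbb ES^4\le3N^2\sigma^4+NB^2\sigma^2$. By Hölder's inequality,
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{N\sigma^2}{\sqrt{3N\sigma^2+B^2}}\ge\frac12\min\Big\{\sqrt{NV},\frac{NV}B\Big\}.$$
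Summing over the phases gives the bound on average over inputs, and hence for some input. ∎

We now give four tests, one for each term in the last two rows of the table in Section 1. Tests A and B use the interval $(1/3,2/3)$ and prices at most 1. Tests C and D assume $\Delta>0$ and use the interval $(1+\Delta/4,\,1+\Delta/2)$.

*Test A: run now or wait.* The first $m$ slots have price $q$. All later slots have a common price $\xi\in\{0,1\}$, where $\Pr[\xi=1]=q$.

A low bid still has slack after the first $m$ slots, so $C^-=z\xi$. A high bid pays $C^+=qm+(z-m)\xi$. Both costs have mean $qz$, and $Y=m(q-\xi)$. The parameters are $(2m^2/9,\ m)$.

Suppose a scheduler does $x$ units of work in the first $m$ slots. It pays at least $qx+(z-x)\xi$, and $x$ is independent of $\xi$. The test is therefore fair for all schedulers.

*Test B: a rare exhaustion of slack.* The first $m$ slots have price $q$. The next $s-m$ slots have a common price $\xi\in\{0,1\}$, where $\Pr[\xi=1]=qm/z$. The remaining slots have price 0.

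If $\xi=1$, a low bid loses $s$ slots and does the whole job on demand, so $C^-=z\xi$. A high bid loses fewer than $s$ slots, so $C^+=qm$. The means agree, and
$$\mathbb EY^2=qmz(1-qm/z)\ge2mz/9,\qquad|Y|\le z.$$
Since $\pi_0$ pays at least $qm$, the test is fair for selectors. Its parameters are $(2mz/9,\ z)$.

*Test C: a lasting price level.* Assume $s\le z/2$. The first $s$ slots have price $q$. All later slots have a common price $\zeta\in\{0,1+\Delta/4\}$ with mean
$$\nu=1-\frac{(q-1)s}{z-s}\in[1/2,1].$$
Here $C^-=z$ and $C^+=C(\pi_0)=qs+(z-s)\zeta$. Both have mean $z$, so the test is fair for selectors. The variance of $\zeta$ is $\nu(1+\Delta/4-\nu)\ge\Delta/8$, and $|Y|\le z$. The parameters are $(\Delta z^2/32,\ z)$.

*Test D: price noise in every slot.* A general scheduler can profit from noise by using its slack to skip expensive slots. We must therefore arrange that both the low and the high bids use their slack optimally.

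Assume $\Delta z\ge5s^2$, which implies $z\ge10s$. For $g\ge1$, a *$g$-slot* has price $g$ with probability $1/g$ and price 0 otherwise, independently of the past. Its price has mean 1 and variance $g-1$. The test has four stages.

1. Run $(1+\Delta)$-slots until $s-1$ of them have had a positive price. Abort if this has not happened within $4s$ slots.
2. Run one $q$-slot. Abort if its price is 0.
3. Run $h=\lfloor z/2\rfloor$ consecutive $(1+\Delta/4)$-slots.
4. Let $\alpha=(q-1)/\Delta\le1/2$. Run one slot whose price is $1+\Delta$ with probability $\alpha$, and $1-(q-1)/(1-\alpha)\in[0,1]$ otherwise.

After an abort or after Stage 4, the price is 1. The stages last at most $4s+2+h\le z$ slots, so no policy finishes before their last slot.

Every price has conditional mean 1 given the past. Let $\beta_t$ be the mass that a scheduler places on bids in slot $t$, including the bid $-1$. Its cost minus its work in that slot is $(p_t-1)(\beta_t-W_t)$, and $\beta_t$ is chosen before $p_t$ is known. Hence
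$$\mathbb E[\text{cost}]\ge z-\mathbb EG,\qquad G=\sum_t(p_t-1)W_t, \tag{6}$$
with equality for policies.

Let $K$ be the number of positive prices in Stage 1. If the test aborts, then $G\le\Delta K$, and both kinds of bid attain this value.

If it does not abort, then $K=s-1$. Let $x\le K$ be the idle mass in those $K$ slots, $x'$ the idle mass in Stages 2 and 3, and $x''$ the slack left before Stage 4. Then $x+x'+x''\le s$. Given everything before Stage 4, the expectation of $G$ is at most
$$\Delta x+(q-1)x'+\alpha\Delta x''\le\Delta x+(q-1)(s-x)\le\Delta K+(q-1).$$
Both kinds of bid attain this value too. A low bid spends its last unit of slack in Stage 2, which contributes $q-1$. A high bid spends it in Stage 4 with probability $\alpha$, which contributes $\alpha\Delta=q-1$ in expectation. By (6), the two costs have the same mean, and the test is fair for all schedulers.

It remains to bound the moments. By Markov's inequality, Stage 1 succeeds with probability at least $1/2$. Stage 2 succeeds with probability $1/q\ge2/3$. After an abort, $Y=0$. Otherwise,
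$$Y=\sum_{t\text{ in Stage 3}}(p_t-1)+(q-1)\Big(1-\frac{\mathbf 1[\text{Stage 4 has its low price}]}{1-\alpha}\Big).$$
This is a sum of $h+1\le z$ independent terms in $[-1,1]$. Each has mean zero and variance at most $\Delta$, and $h\ge z/3$ of them have variance $\Delta/4$. Thus
$$\mathbb EY^2\ge\Delta z/36,\qquad \mathbb EY^4\le3(\Delta z)^2+\Delta z\le4(\Delta z)^2 .$$
The parameters are $(\Delta z/36,\ 12\sqrt{\Delta z})$.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $z,d\ge1$, $s\ge2$, $0\le\Delta\le1$, $n\ge3$ and $J\ge d\log_2n$.*

*(a) For some set of at most $n$ fixed-bid policies that includes $\pi_0$, every selector has worst-case regret at least $c\min\{\theta J,\sqrt{z\theta\,dJ\ln n}\}$.*

*(b) For some such set, every scheduler has worst-case regret at least $c\sqrt{(\bar s^2+\Delta z)\,dJ\ln n}$.*

*Proof.* We apply Lemma 3, noting that $k\ge\frac12\log_2n$.

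(a) If $\Delta z\le2\bar s$, then $\theta\le6m$, and we use Test B. Otherwise $s<z/2$ and $\theta\le\frac32\Delta z$, and we use Test C. In both cases $V\ge z\theta/48$ and $B=z$.

(b) If $\Delta z<5\bar s^2$, use Test A. Otherwise $\bar s=s$ and Test D applies. In both cases $V\ge(\bar s^2+\Delta z)/108$ and $B\le72\sqrt V$. Since $J\ge dk$, we also have $VJ/B\ge\sqrt{VdJk}/72$. ∎

### 4.2 Variable-Bid Policies

If prices take only a few values, there are only a few distinct fixed-bid policies, and Theorem 1 covers all of them. One might hope that coarse prices also make the whole variable-bid family learnable. They do not.

**Theorem 3.** *Let $s\ge2$. For every scheduler there is an input with $J$ non-overlapping jobs and prices in $\{0,\frac12,1\}$ on which its regret against $\{\mathrm{VB}(\gamma):\frac12<\gamma<1\}$ is at least $\bar sJ/8$.*

By (5), always using $\pi_0$ gives regret at most $\bar sJ$ on such inputs. Learning therefore improves this guarantee by at most a constant factor.

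*Proof.* We first show that for every open interval $\Gamma\subseteq(\frac12,1)$, some polynomial with coefficients $\pm1$ takes both signs on $\Gamma$.

Fix a rational $\gamma_1\in\Gamma$. By the rational root theorem, no such polynomial vanishes at $\gamma_1$. Use the greedy expansion $f_i(\gamma)=\sum_{l\le i}e_l\gamma^l$, where $e_0=1$ and $e_{i+1}=-\operatorname{sign}f_i(\gamma_1)$. Since $\gamma_1>\frac12$, induction gives $|f_i(\gamma_1)|\le\gamma_1^i$. If the sign of $f_i(\gamma_1)$ were constant from some index $i$ on, we would have
$$|f_i(\gamma_1)|=\sum_{l>i}\gamma_1^l>\gamma_1^i,$$
a contradiction. So both signs occur infinitely often.

The power series $\lim_if_i$ is analytic and not identically zero, so it is nonzero at some $\gamma_2\in\Gamma$. The sign of $f_i(\gamma_2)$ is then eventually constant. Hence some $f_i$ has opposite signs at $\gamma_1$ and $\gamma_2$.

We now build the input, maintaining an interval $\Gamma$ of candidates that starts as $(\frac12,1)$. In slot $t$, policy $\mathrm{VB}(\gamma)$ bids at least $\frac12$ exactly when
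$$F_t(\gamma)=\sum_{l=0}^{t-2}\gamma^l(2p_{t-1-l}-1)\ge0 .$$
Before each job, choose $f_i$ for the current $\Gamma$. Post $M$ slots at price $\frac12$, followed by the prices $(1+e_i)/2,\ldots,(1+e_0)/2$. When the job arrives, $|F_t(\gamma)-f_i(\gamma)|\le\gamma^M/(1-\gamma)$. For large $M$, there are thus open subintervals $\Gamma^+$ and $\Gamma^-$ of $\Gamma$ on which $F_t$ is positive and negative, respectively.

Run Test A with $q=\frac12$. Each of its first $m$ slots multiplies $F_t(\gamma)$ by $\gamma$, which preserves the sign. Afterwards all bids lie in $[0,1)$, so they win at price 0 and lose at price 1. The policies in $\Gamma^\pm$ therefore pay $C^\pm$, and $|C^+-C^-|=m/2$. Replace $\Gamma$ by the cheaper subinterval.

Any $\gamma$ in the final interval pays $z/2-m/4$ per job in expectation, while the scheduler pays at least $z/2$. The expected regret is at least $mJ/4\ge\bar sJ/8$, so some input attains this value. ∎

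## 5 Related literature

The model, the policy families and the bound that we sharpen are due to Menache, Shamir and Jain [11]. Wu, Loiseau and Hyytiä [14] design further policies for this setting and also tune them by online learning. Other work schedules a single job with a deadline under uncertain spot availability [2, 15], and measures competitive ratio rather than regret over a policy set. We know of no earlier regret lower bound for the policies of [11], and of no regret bound for this model in terms of slack.

Delayed feedback with arbitrary losses is well studied. Running parallel copies of a learner, and repeating a loss over a block to prove a lower bound, go back to Weinberger and Ordentlich [13]; see also [9]. Tight bounds are known for non-increasing delays [10] and for batches of varying length [12]. Hebbar and Langbort [8] study overlapping commitments with additive costs. In these models a decision cannot be revised, and the adversary chooses the losses directly. Our tests must produce the losses through prices, and Tests A and D must also withstand algorithms outside the policy set.

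The closest algorithmic work combines policies that have a state by limiting switches between them [3, 6]. Algorithm 1 pays for drift over a window instead, which turns $s^2+s\Delta z$ into $s^2+\Delta z$. Its multiplicative step and the logarithmic inequality in Lemma 2 come from the Prod algorithm [4]. Keeping fast and slow weights and moving both to an intermediate point resembles the Lookahead optimizer [16], which does so on a fixed schedule and for a different purpose.

Gupta and Roughgarden [7] showed that a one-parameter family of algorithms can be impossible to learn online, using increasingly precise input numbers. In Theorem 3 the prices take three values, and the precision comes from the length of the price history.

## 6 Conclusion

We determined, up to constant factors, the worst-case regret of executing deadline jobs in a slotted, price-capped spot market with slack bound at least two. The guarantee of [11] is optimal among all algorithms when slack is comparable to size. It is optimal among selectors when spot prices can exceed the on-demand price by a constant fraction. For jobs with little slack, revising allocations gives a polynomial improvement in the job size.

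Our lower bounds for overlapping jobs use bursts, and we make no claim that they hold for steady or Poisson arrivals. Our upper bounds rely on a bid that is never interrupted. The corresponding rates for markets without such a bid, and for jobs that may be dropped, remain open.
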